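# Uniform-Distribution Learnability with Unknown Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study PAC learning under the uniform distribution when the attribute noise process is not known. Bshouty, Jackson, and Tamon showed that a Fourier-based learner with index set $T$ can be adapted to attribute noise whose distribution is known exactly. We extend their theorem, with the same sample bound, to noise that also has a completely unknown component. This component may have arbitrary dependencies among the attributes, provided that it flips each parity in $T$ with probability at most $p$. For every fixed $p<1/4$, the error of our learner is proportional to the Fourier weight of the target outside $T$, and so can be made arbitrarily small. For every $p>1/4$ this is impossible with any number of examples. For $p<1/16$, a second algorithm achieves a positive power of that weight in time polynomial in $|T|$. In particular, $AC^0$ is learnable in quasipolynomial time, to quasipolynomially small error, under any unknown noise whose marginal rates are below a suitable inverse polylogarithm.

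## 1 Introduction

Random attribute noise was introduced by Shackelford and Volper [20], who learned $k$-DNF when all attributes are flipped independently at one known rate. Goldman and Sloan [9] learned monomials without knowing that rate. They also proved that unknown, unequal rates above $2\epsilon$ prevent distribution-free learning to error $\epsilon$. Decatur and Gennaro [5] handled unequal rates that are known.

Bshouty, Jackson, and Tamon [3] fixed the example distribution to be uniform and allowed any noise distribution. They bounded the sample complexity from below in terms of a *noisy distance* $\Delta$. Their main upper bound [3, Theorem 8] applies to a class that is learnable in the style of Linial, Mansour, and Nisan [14] from an index set $T$ and that contains the parities indexed by $T$. Such a class is learnable in time polynomial in $|T|$ and $1/\Delta$, provided the noise distribution is known.

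Later work relaxed this proviso in limited ways. Miyata, Tarui, and Tomita [15] learned $AC^0$ when the attributes and the label are flipped independently at one common unknown rate. Jackson [11] learned halfspaces weakly under unknown noise. Cheraghchi *et al.* [4] allowed the learner a list of hypotheses. One can also treat the noise as corruption of the labels and use an agnostic learner [12], but the resulting error bound includes the probability that the noise changes the value of the target.

In this paper the noise vector is the exclusive-or of two independent vectors. The first has an arbitrary known distribution, as in [3], and may be absent. Of the second we assume only that it flips each parity in $T$ with probability at most $p$. It may have exponentially many unknown parameters and may corrupt every example. We ask for which *fixed* $p$ the error can still be driven to zero, and we show that the threshold is $1/4$.

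We begin with lower bounds. For every $p>1/4$ we give two different targets, with no Fourier weight outside $T$, whose noisy examples are identically distributed. A second construction does the same for functions of degree $k$ and independent noise with rates $O(1/k)$.

We then prove the main result, Theorem 4. Suppose the target has Fourier weight at most $\epsilon$ outside $T$. For $p<1/16$ we obtain error $O(\epsilon^{1-2/\log_2(1/(4p))})$ in time polynomial in $|T|$ and $1/\Delta$. The case $p=0$ is the theorem of [3]. For all $p<1/4$ we obtain error $O(\epsilon/(1-4p)^2)$ from the same number of examples. This second algorithm runs in polynomial time if the target is also approximated over $T$ in fourth moment, and in quasipolynomial time for $AC^0$. As an application, we learn under independent noise with unknown rates arbitrarily close to $1/2$, as long as the rates lie in a narrow window. The permitted width of the window is optimal up to a constant factor.

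Our algorithms never estimate the unknown noise. They use the fact that the target has absolute value one, as constant-modulus methods do in blind equalization [7]. Semidefinite programming has been applied to blind deconvolution under random subspace assumptions [1]. We use the standard vector [8] and sum-of-squares [2, 13, 18] relaxations, together with an inequality of Eskenazis and Ivanisvili [6]. What is new is the inequality that singles out the target (Lemma 5), the two programs built on it, and the matching counterexamples.

## 2 Definitions and Notation

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, and expectations over $x$ are uniform. We write $\chi_c(x)=(-1)^{c\cdot x}$ and $\hat g(c)=\mathbf E[g\chi_c]$. The *degree* $|c|$ of an index is its Hamming weight.

Functions may also take values in a Euclidean space. We put $\langle g,h\rangle=\mathbf E[g(x)\cdot h(x)]$, $\|g\|_q=\mathbf E[|g(x)|^q]^{1/q}$ and $\|g\|=\|g\|_2$. For an index set $T$ let
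$$g_T=\sum_{c\in T}\hat g(c)\chi_c,\qquad g_\perp=g-g_T .$$
If $g=g_T$ we say that $g$ is *supported on $T$*. We take $\mathrm{sign}(0)=1$.

**Definition 1** *A Boolean function $f$ is* $\epsilon$-concentrated on $T$ *if $\|f_\perp\|^2\le\epsilon$.*

A class is learnable by an *LMN-style* algorithm if for each $\epsilon$ all its members are $\epsilon$-concentrated on a known set $T_\epsilon$.

A noisy example of $f$ is $(x\oplus a,\,bf(x))$. Here $x$ is uniform, $a$ has distribution $D$, the sign $b$ is $-1$ with probability $\eta$, and the three are independent. The learner is given only an upper bound $\eta_b<1/2$ on $\eta$. The error of a hypothesis $h$ is $\Pr_x[h(x)\ne f(x)]$. Define
$$K_Dg(x)=\mathbf E_{a\sim D}[g(x\oplus a)],\qquad \alpha_c(D)=\mathbf E_{a\sim D}[\chi_c(a)],$$
so that $K_D\chi_c=\alpha_c(D)\chi_c$. As in [3], a distribution is *known* if its $\alpha_c$ are given for $c\in T$. The distribution of $a_0\oplus a_1$, for independent $a_0\sim D_0$ and $a_1\sim D_1$, is denoted $D_0*D_1$. It satisfies $\alpha_c(D_0*D_1)=\alpha_c(D_0)\alpha_c(D_1)$.

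**Definition 2** *A distribution $D$ is* $p$-bounded on $T$ *if $\Pr_{a\sim D}[\chi_c(a)=-1]\le p$ for all $c\in T$. Equivalently, $\alpha_c(D)\ge1-2p$ for all $c\in T$.*

For example, suppose all indices in $T$ have degree at most $k$. Then any distribution that flips each attribute with probability at most $p/k$ is $p$-bounded on $T$.

*Product noise* flips the attributes independently with rates $p_i<1/2$. We call $\rho_i=1-2p_i$ its *correlations*. The operator $N_t$ is defined by $N_t\chi_c=t^{|c|}\chi_c$. For $|t|\le1$ it is the operator of independent noise with common rate $(1-t)/2$.

The *noisy distance* of [3] is
$$\Delta^\epsilon_D(C)=\min\{\tfrac12\|K_D(f-g)\|_1 \mid f,g\in C,\ \Pr[f\ne g]>\epsilon\}.$$

## 3 Model Transformation

We first reduce learning to a problem that involves no examples. By [3, Lemma 1], a noisy example $(z,y)$ has $z$ uniform and
$$\mathbf E[y\mid z]=(1-2\eta)K_Df(z).\tag{1}$$
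This function determines the distribution of the examples. We can estimate it and divide out the known part of the noise. What remains is an object of the following kind.

**Definition 3** *A function $H:\{0,1\}^n\to[-1,1]$ is an* $(\epsilon,p)$-blurred copy *of $f$ if $\|H-\theta K_Df\|^2\le\epsilon$ for some $\theta\in[1/4,1]$ and some $D$ that is $p$-bounded on $T$.*

**Lemma 1** *Let $f$ be $\epsilon$-concentrated on $T$, with $\epsilon\le1/100$. Let $D=D_0*D_1$, where $D_0$ is known, $\alpha=\min_{c\in T}|\alpha_c(D_0)|>0$, and $D_1$ is $p$-bounded on $T$ with $p\le1/4$. From*
$$\left\lceil\frac{2|T|}{\epsilon\alpha^2(1-2\eta_b)^2}\ln\frac{2|T|}{\delta}\right\rceil$$
*examples we can compute in polynomial time, with probability at least $1-\delta$, an efficiently evaluable $(2\epsilon,p)$-blurred copy of $f$.*

**Proof** Put $t=1-2\eta$ and $K=K_{D_1}$. By (1), $\mathbf E[y\chi_c(z)]=t\alpha_c(D_0)\widehat{Kf}(c)$. By Hoeffding's inequality, with probability at least $1-\delta$ the sample estimates all these quantities, for $c\in T$, to within $\alpha(1-2\eta_b)\sqrt{\epsilon/|T|}$. Dividing by the $\alpha_c(D_0)$ gives a function $G$ supported on $T$ with $\|G-t(Kf)_T\|\le t\sqrt\epsilon$.

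Since $\frac12\sqrt{1-\epsilon}\le\|(Kf)_T\|\le1$, we have $0.39t\le\|G\|\le1.1t$. Hence $\theta=t/(3\|G\|)$ lies in $[1/4,1]$, and
$$\Big\|\frac{G}{3\|G\|}-\theta Kf\Big\|^2\le\theta^2\big(\epsilon+\|(Kf)_\perp\|^2\big)\le2\epsilon .$$
Let $H$ be $G/(3\|G\|)$ clipped to $[-1,1]$. Clipping does not increase the distance, because $|\theta Kf|\le1$. □

## 4 Lower Bounds

This section uses no classification noise. If $K_Df=K_{D'}g$, then by (1) no sample distinguishes the target $f$ with noise $D$ from the target $g$ with noise $D'$. No learner can then have error below $\frac12\Pr[f\ne g]$ with probability above $1/2$ in both cases.

Our examples start from a function whose Fourier coefficients all have the same magnitude. Changing one of its values multiplies each coefficient by a positive factor, and such a change can be absorbed into the noise. For even $\ell$ let
$$q(x)=x_1x_2\oplus\cdots\oplus x_{\ell-1}x_\ell,\qquad\psi=(-1)^q .$$
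This is the standard bent function [19]. It satisfies $\hat\psi(c)=2^{-\ell/2}\psi(c)$.

**Theorem 2** *For every even $\ell\ge4$ there are Boolean functions $f,g$ on $\ell+1$ attributes with $\Pr[f\ne g]=2^{-\ell}$, and distributions $D,D'$ that are $(\frac14+2^{-\ell/2})$-bounded on the set of all indices, such that $K_Df=K_{D'}g$.*

**Proof** Let $\sigma=2^{-\ell}$ and let $\iota$ be the indicator of $0\in\{0,1\}^\ell$. Define
$$f(x_0,x)=(-1)^{x_0}\psi(x),\qquad g(x_0,x)=(-1)^{x_0}(\psi(x)-2\iota(x)).$$
Both are Boolean, and they differ exactly when $x=0$.

For uniform $a\in\{0,1\}^\ell$, let $A$ be the distribution of $(q(a),a)$ and $\bar A$ that of $(q(a)\oplus1,a)$. Let $Z$ be the point mass at zero and $U$ the uniform distribution. Take the mixtures
$$D=(\tfrac12-\sigma)Z+\tfrac12\bar A+\sigma U,\qquad D'=\tfrac12Z+\tfrac12A .$$
At every nonzero index $c$, both $|\alpha_c(A)|$ and $|\alpha_c(\bar A)|$ are at most $\sqrt\sigma$. So $\alpha_c(D)$ and $\alpha_c(D')$ are at least $\frac12-\sigma-\frac12\sqrt\sigma$, which gives the claimed boundedness.

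Since $\hat\psi(c)^2=\sigma$ for all $c$, we have $\mathbf E_a[\psi(a)\psi(x\oplus a)]=\iota(x)$. Also $\mathbf E_a[\psi(a)\iota(x\oplus a)]=\sigma\psi(x)$ and $K_Uf=0$. Therefore
$$K_Df=(-1)^{x_0}\big[(\tfrac12-\sigma)\psi-\tfrac12\iota\big],\qquad
K_{D'}g=(-1)^{x_0}\big[\tfrac12(\psi-2\iota)+\tfrac12(\iota-2\sigma\psi)\big],$$
and these are equal. □

Fix any $p>1/4$ and choose $\ell$ with $\frac14+2^{-\ell/2}\le p$. Let $C$ be the class of all Boolean functions of the first $\ell+1$ attributes, and let $T$ index the parities of these attributes. Then $T$ has constant size and carries all the Fourier weight. Yet $C$ cannot be learned below a fixed positive error under unknown $p$-bounded noise.

### 4.1 Product Noise

The same ambiguity occurs when the attributes are flipped independently.

**Theorem 3** *Let $k$ be a positive multiple of $11$ and let $0<\rho\le1$. There are Boolean functions $f,g$ of degree at most $k$ on $17k/11$ attributes with $\Pr[f\ne g]=1/16$, and product noises $D,D'$ with all correlations in $[\rho e^{-26/k},\rho]$, such that $K_Df=K_{D'}g$.*

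**Proof** Take $\ell=4$ and index sixteen attributes $x_z$ by $z\in\mathbb F_2^4$. Working modulo 2, let $s(x)=\sum_zx_zz$ and $\pi(x)=\sum_zx_zq(z)$. Put $F(x)=(-1)^{\pi(x)}\psi(s(x))$. Let $G=-F$ where $s(x)=0$, and $G=F$ elsewhere. Then $\Pr[F\ne G]=1/16$.

For $c\in\mathbb F_2^4$, the function $(-1)^{\pi(x)+c\cdot s(x)}$ is the parity of the attributes $x_z$ with $q(z)+c\cdot z=1$. Its degree is $8-8\hat\psi(c)=8-2\psi(c)$. Let $A$ be the sum of these parities over the $c$ with $\psi(c)=1$, and $B$ the sum over the others. The terms of $A$ have degree 6 and those of $B$ have degree 10. Expanding $\psi$ and the indicator of $0$ in the Fourier basis gives
$$F=\tfrac14(A-B),\qquad G=F-\tfrac18(A+B)=\tfrac18(A-3B).$$
With $t=3^{-1/4}$ and $\kappa=t^6/2=1/(6\sqrt3)$, it follows that
$$N_tG=\tfrac18(t^6A-3t^{10}B)=\kappa F .$$

Add an attribute $x_*$ and multiply both functions by $(-1)^{x_*}$. For $F$, use correlation $\kappa$ on $x_*$ and 1 elsewhere. For $G$, use correlation 1 on $x_*$ and $t$ elsewhere. The two noisy functions are then equal.

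Now replace each attribute by the exclusive-or of $m=k/11$ new ones, and each correlation by its $m$-th root. The equality persists and the degrees are at most $11m$. All correlations lie in $[\kappa^{1/m},1]\subseteq[e^{-26/k},1]$. Finally, apply $N_\rho$ to both sides. □

## 5 Upper Bounds

An LMN-style algorithm ends by taking the sign of its estimate. Under unknown noise this step can fail however small $p$ is. Consider the $\ell$-fold iterate $f$ of the three-bit not-all-equal function [17]. It has $3^\ell$ attributes and degree $2^\ell$, and its value at $0$ changes when any one attribute is flipped. Let $D$ flip one uniformly chosen attribute. Then $D$ is $(2/3)^\ell$-bounded on the indices of degree at most $2^\ell$, but $K_Df(0)=-f(0)$. So even the best predictor of the noisy labels differs from $f$. We replace the final step by a convex program.

**Theorem 4** *Let every $f\in C$ be $\epsilon$-concentrated on a known set $T$, where $0<\epsilon<1/2$. Let the attribute noise be $D=D_0*D_1$, where $D_0$ is known, $\alpha=\min_{c\in T}|\alpha_c(D_0)|>0$, and $D_1$ is an arbitrary unknown distribution that is $p$-bounded on $T$ for a given $p$. Each of the following is achievable with probability at least $1-\delta$ from*
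$$m=O\left(\frac{|T|}{\epsilon\alpha^2(1-2\eta_b)^2}\log\frac{2|T|}{\delta}\right)$$
*examples. All implied constants are absolute.*

*(a) If $p<1/16$: error $O\big(\epsilon^{\,1-2/\log_2(1/(4p))}\big)$ in time $\mathrm{poly}(n,m)$. For $p=0$ the error is $O(\epsilon)$.*

*(b) If $p<1/4$: error $O\big(\epsilon/(1-4p)^2\big)$ in time $\mathrm{poly}(n,m,|T'|)$. Here $T'\supseteq T$ is any known set such that each $f\in C$ has an approximator $P^*$ supported on $T'$ with $\|P^*-f\|_2^2\le256\epsilon$ and $\|P^*-f\|_4^4\le256\epsilon$.*

*In (b), the set of all indices is always a valid $T'$, and $T'=T$ is valid if the targets are supported on $T$. If the indices in $T$ have degree at most $k$, then $T'$ may be the set of indices of degree $O(k^3\log(1/\epsilon))$.*

*If $\pm\chi_c\in C$ for all $c\in T$, then $\alpha\ge\Delta^\epsilon_D(C)$.*

By Theorem 2, the constant $1/4$ cannot be increased. We do not settle the case $p=1/4$. We also do not know whether time polynomial in $|T|$ is possible for arbitrary $T$ when $1/16\le p<1/4$.

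Part (a) with $p=0$ gives Theorem 8 of [3], except that the manuscript [3] asks only for $\chi_c\in C$. Its proof is marked as flawed at the step where this matters, and some assumption on signs is necessary. To see this, let $D$ flip only $x_1$, with probability $1/2$, and let $T$ index only $(-1)^{x_1}$. Fix a subcube $B$ of the other attributes with measure $\beta\in[\epsilon/4,\epsilon/2]$, where $\epsilon<1/4$. Let $C$ consist of $(-1)^{x_1}$ and all functions that equal $-(-1)^{x_1}$ off $B$ and ignore $x_1$ on $B$. This class is $\epsilon$-concentrated on $T$ and has noisy distance $\beta/2$. But a random function of the second kind is indistinguishable from $(-1)^{x_1}$ until two examples agree outside $x_1$, which takes $\Omega(2^{n/2})$ examples.

Both parts of Theorem 4 rest on the following inequalities.

**Lemma 5** *Let $f$ be Boolean, let $v$ be vector-valued, and let $K=K_D$, where $D$ is $p$-bounded on $T$. Then*
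$$\mathbf E\big[|v|^2f\,Kf\big]\ge\langle v,Kv\rangle+\langle fv,K(fv)\rangle-\|v\|^2,\tag{2}$$
$$\langle v,Kv\rangle\ge(1-2p)\|v\|^2-2\|v_\perp\|^2.\tag{3}$$

**Proof** Let $x$ be uniform and $x'=x\oplus a$ with $a\sim D$. A prime denotes evaluation at $x'$, and $s=ff'$. The pair $(x,x')$ is exchangeable, so the left side of (2) is $\mathbf E[s(|v|^2+|v'|^2)/2]$. For both values of $s$,
$$s\,\frac{|v|^2+|v'|^2}2=\frac{1+s}2|v-v'|^2+(1+s)\,v\cdot v'-\frac{|v|^2+|v'|^2}2 .$$
Drop the first term on the right and take expectations to get (2). Inequality (3) holds because the eigenvalues of $K$ are at least $1-2p$ on $T$ and at least $-1$ elsewhere. □

Here is how the threshold $1/4$ arises. Suppose $f$ and $g$ are Boolean and supported on $T$, and put $v=(f-g)/2$. Then $fv=|v|$, so $\langle fv,K(fv)\rangle\ge\langle v,Kv\rangle$. The lemma gives
$$\tfrac12\langle f-g,Kf\rangle\ge(1-4p)\Pr[f\ne g].$$
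So among the Boolean functions supported on $T$, the target is the one best correlated with $Kf$, whatever the $p$-bounded noise may be. The next two subsections show that this survives both approximation and convex relaxation.

### 5.1 Arbitrary Index Sets

In a vector relaxation the identity $fv=|v|$ is lost. In its place we use the fact that $fv$ is a product of two functions that are nearly supported on $T$.

**Lemma 6** *Let $L=I-K_D$, where $D$ is $p$-bounded on $T$. If a real function $\phi$ and a vector-valued function $w$ are supported on $T$, then for all $j\ge0$,*
$$\|L^j(\phi w)\|_1\le(8p)^j\|\phi\|\,\|w\| .$$

**Proof** The case $j=0$ is Cauchy–Schwarz. Let $\partial_a\phi(x)=(\phi(x)-\phi(x\oplus a))/2$. This is the projection onto the indices $c$ with $\chi_c(a)=-1$. Hence $\mathbf E_a\|\partial_a\phi\|^2\le p\|\phi\|^2$. Also $\|L\phi\|\le2p\|\phi\|$, and the same bounds hold for $w$. Since $L=2\mathbf E_a\partial_a$, expanding the product gives
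$$L(\phi w)=(L\phi)w+\phi\,Lw-4\,\mathbf E_a[(\partial_a\phi)(\partial_aw)].$$
All factors on the right are supported on $T$. Apply $L^{j-1}$, the induction hypothesis, and Cauchy–Schwarz in $a$. The result is the bound $(8p)^{j-1}(2p+2p+4p)\|\phi\|\,\|w\|$. □

**Lemma 7** *Let $f$ be $\epsilon$-concentrated on $T$, and let $H$ be an $(\epsilon,p)$-blurred copy of $f$ with $p\le1/16$. Given $H$ and an integer $j\ge1$, we can find, with probability at least $1-\delta$, a hypothesis with error $O(16^j\epsilon+(16p)^{2j})$. The time is polynomial in $n$, $|T|$, $16^j$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof** Let $\mu=16^{j+2}$ and fix a unit vector $e$. Over vector-valued $P$ supported on $T$ with $\|P\|\le1$, maximize
$$\Gamma(P)=\mathbf E\,|He+2\mu P|-\mu(1+\|P\|^2).$$
This is a concave function of the Gram matrix of $e$ and the coefficients of $P$. Appendix A shows how to find a $P$ within $\epsilon$ of the maximum. We output $h=\mathrm{sign}(H+2\mu P\cdot e)$.

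For any function $u$ whose values are unit vectors,
$$\langle u,He\rangle-\mu\|u-P\|^2\le\Gamma(P),$$
with equality when $u$ is the direction of $He+2\mu P$. The choices $u=fe$ and $P=f_Te$ show that the maximum is at least $\langle f,H\rangle-\mu\epsilon$.

Now let $P$ be the computed solution and $u$ its direction function, with $u=e$ where $He+2\mu P=0$. Put
$$v=(fe-u)/2,\qquad b=|v|^2=(1-f\,u\cdot e)/2\le1,\qquad\beta=\mathbf E[b].$$
Where $h\ne f$ we have $b\ge1/2$, so the error is at most $2\beta$. Since $f-u\cdot e=2fb$ and $\|u_\perp\|\le\|u-P\|$, near-optimality gives
$$2\mathbf E[bfH]+\mu\|u_\perp\|^2\le2\mu\epsilon .$$
Let $\theta$ and $K=K_D$ be as in Definition 3. Using $\|b\|\le\sqrt\beta$, we get
$$2\theta\,\mathbf E[bfKf]+\mu\|u_\perp\|^2\le2\mu\epsilon+2\sqrt{\epsilon\beta}.\tag{4}$$

If $\beta\le100\mu\epsilon$ we are done, so assume otherwise. The right side of (4) is then at most $\beta/40$. This gives $\mathbf E[bfKf]\le\beta/20$. Since $\mathbf E[bfKf]\ge-\beta$, it also gives $\mu\|u_\perp\|^2\le4\beta$. Thus $\|u_\perp\|$, $\|f_\perp\|$ and $\|v_\perp\|$ are all at most $\zeta=2\sqrt{\beta/\mu}$.

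Put $g=fv$ and $L=I-K$. Then $|g|\le1$ and $\|g\|^2=\beta$. By Lemma 5,
$$\langle g,Lg\rangle\ge\langle v,Kv\rangle-\frac\beta{20}\ge\Big(\frac78-\frac8\mu-\frac1{20}\Big)\beta\ge\frac\beta2 .$$
The eigenvalues of $L$ are nonnegative, so Jensen's inequality gives $\langle g,L^jg\rangle\ge2^{-j}\beta$.

For an upper bound, write
$$g=f_Tv_T+(f_\perp v+fv_\perp)-f_\perp v_\perp .$$
Lemma 6 applies to the first term. The second has 2-norm at most $2\zeta$, and the third has 1-norm at most $\zeta^2$. The operator $L$ increases either norm by a factor of at most 2. Using $|g|\le1$ against the first and third terms, we obtain
$$\langle g,L^jg\rangle\le(8p)^j\sqrt\beta+2^j(2\zeta\sqrt\beta+\zeta^2)\le(8p)^j\sqrt\beta+\frac{2^{j+3}\beta}{\sqrt\mu}.$$
The last summand equals $2^{-j}\beta/2$. Comparing the two bounds yields $\sqrt\beta\le2(16p)^j$. □

### 5.2 Reaching the Threshold

A relaxation of degree four retains an approximate form of the identity $fv=|v|$. This is enough to reach $p<1/4$.

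**Lemma 8** *Let $f$ be $\epsilon$-concentrated on $T$, with $\epsilon\le1$, and let $H$ be an $(\epsilon,p)$-blurred copy of $f$ with $p<1/4$. Suppose some $P^*$ supported on $T'\supseteq T$ has $\|P^*-f\|_2^2\le\epsilon$ and $\|P^*-f\|_4^4\le\epsilon$. Given $H$, we can find, with probability at least $1-\delta$, a hypothesis with error $O(\epsilon/(1-4p)^2)$. The time is polynomial in $n$, $|T'|$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof** Introduce indeterminates $X_c$ for $c\in T'$, and put
$$P(x)=\sum_{c\in T'}X_c\chi_c(x),\qquad r=\frac{P^2-1}4,\qquad\Phi(P)=\frac{3P-P^3}2 .$$
A *pseudo-expectation* is a linear functional $\tilde{\mathbf E}$ on the polynomials of degree at most 4 in the $X_c$, such that $\tilde{\mathbf E}[1]=1$ and $\tilde{\mathbf E}[Q^2]\ge0$ whenever $\deg Q\le2$. Modulo null vectors, the polynomials of degree at most 2 form a Euclidean space with inner product $\tilde{\mathbf E}[QQ']$. We regard $P$ and $r$ as functions of $x$ with values in this space. For example, $\|r\|^2=\mathbf E_x\tilde{\mathbf E}[r(x)^2]$.

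The algorithm solves the semidefinite program
$$\text{maximize }\ \mathbf E_x\big[H(x)\,\tilde{\mathbf E}[\Phi(P(x))]\big]\quad\text{subject to}\quad\|r\|^2\le\epsilon,\quad\|P_\perp\|^2\le9\epsilon$$
to within $\epsilon$ (see Appendix A). Here $\perp$ still refers to $T$. The output is $h(x)=\mathrm{sign}(\tilde{\mathbf E}[P(x)])$.

For the analysis let $v=(f-P)/2$. Since $f^2=1$, we have the polynomial identities
$$v^2=fv+r,\qquad f-\Phi(P)=2fv^2-4vr.\tag{5}$$
Evaluation at the coefficients of $P^*$ is a pseudo-expectation. For it, $\|v\|\le\frac12\sqrt\epsilon$ and $\|P_\perp\|\le2\sqrt\epsilon$. By (5) it also has $\|r\|\le\frac34\sqrt\epsilon$ and $\|f-\Phi(P^*)\|_1\le2\epsilon$. So it is feasible, and the computed solution has value at least $\langle f,H\rangle-3\epsilon$.

From now on $\tilde{\mathbf E}$ is the computed solution. Put $b(x)=\tilde{\mathbf E}[v(x)^2]$ and $\beta=\mathbf E[b]=\|v\|^2$. The error of $h$ is at most $\|f-\tilde{\mathbf E}[P]\|^2\le4\beta$. The second identity in (5) and Cauchy–Schwarz give
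$$2\mathbf E[bfH]\le3\epsilon+4\sqrt{\beta\epsilon}.$$
The first identity gives $b=f\tilde{\mathbf E}[v]+\tilde{\mathbf E}[r]$, so $\|b\|\le\sqrt\beta+\sqrt\epsilon$. With $\theta\ge1/4$ and $K=K_D$ as in Definition 3, it follows that
$$\mathbf E[bfKf]\le10\epsilon+12\sqrt{\beta\epsilon}.\tag{6}$$

Next we bound the same quantity from below. Take $x$, $x'$ and $s=ff'$ as in Lemma 5. Expanding $v^2v'^2=(fv+r)(f'v'+r')$ gives
$$svv'=(vv')^2-rf'v'-r'fv-rr'.$$
The first term on the right has nonnegative pseudo-expectation. Hence
$$\tilde{\mathbf E}[svv']\ge-\big(|r||v'|+|r'||v|+|r||r'|\big),$$
where the bars denote length in our Euclidean space. Since $s-1=(1-s)s$ and $0\le1-s\le2$,
$$\langle fv,K(fv)\rangle-\langle v,Kv\rangle=\mathbf E\big[(1-s)\,\tilde{\mathbf E}[svv']\big]\ge-4\sqrt{\beta\epsilon}-2\epsilon .$$
The constraint on $P_\perp$ gives $\|v_\perp\|^2\le4\epsilon$. Lemma 5 now yields
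$$\mathbf E[bfKf]\ge(1-4p)\beta-18\epsilon-4\sqrt{\beta\epsilon}.$$
Together with (6), this gives $(1-4p)\beta\le28\epsilon+16\sqrt{\beta\epsilon}$. Therefore $\beta=O(\epsilon/(1-4p)^2)$. □

For low-degree index sets, the fourth-moment hypothesis holds automatically at a larger degree. We use the following result of Eskenazis and Ivanisvili [6, Theorem 11, with exponent $4/3$]. If $\hat w(c)=0$ for all $|c|<d$, then for $0<t\le1$,
$$\|N_tw\|_{4/3}\le\Big(\frac{1-\sigma}{1+\sigma}\Big)^d\|w\|_{4/3},\qquad\sigma=\Big(\frac{1-|t|}{1+|t|}\Big)^{3/2}.\tag{7}$$
This extends to $|t|\le1$ by continuity and by complementing all attributes. The extrapolating measure in the next proof is also taken from [6].

**Lemma 9** *Let $f$ be $\epsilon$-concentrated on the indices of degree at most $k$, where $k\ge1$ and $\epsilon<1/2$. Then some $P^*$ of degree $O(k^3\log(1/\epsilon))$ has $\|P^*-f\|_2^2\le16\epsilon$ and $\|P^*-f\|_4^4\le256\epsilon$.*

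**Proof** Let $\tau=1/\cosh(1/k)$. By the extremal property of Chebyshev polynomials, every univariate $Q$ of degree at most $k$ satisfies $|Q(1)|\le\cosh(1)\max_{[-\tau,\tau]}|Q|$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $[-\tau,\tau]$, of total variation at most 2, with $\int t^i\,d\nu(t)=1$ for $0\le i\le k$.

Let $g=\int N_tf\,d\nu(t)$, so that $|g|\le2$. The coefficient of $g-f$ at $c$ is zero if $|c|\le k$, and has magnitude at most $3|\hat f(c)|$ otherwise. Thus $\|g-f\|_2^2\le9\epsilon$. Since $|g-f|\le3$, also $\|g-f\|_4^4\le81\epsilon$.

For $|t|\le\tau$, the quantity $\sigma$ in (7) is at least $\tanh^3(1/(2k))\ge1/(27k^3)$. So for every $w$ with no coefficients below degree $d$,
$$|\langle g,w\rangle|\le2\max_{|t|\le\tau}|\langle f,N_tw\rangle|\le2e^{-d/(27k^3)}\|w\|_{4/3}.$$
By duality, some $P^*$ of degree less than $d$ has $\|g-P^*\|_4\le2e^{-d/(27k^3)}$. Choose $d$ so that this is at most $\sqrt\epsilon$, and apply the triangle inequality. □

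**Proof of Theorem 4** We may assume $\epsilon\le1/256$, since otherwise the error bounds are trivial. We run each step with failure probability $\delta/2$. Lemma 1 supplies a $(2\epsilon,p)$-blurred copy of the target, and no further examples are used.

For (a), apply Lemma 7 with $2\epsilon$ in place of $\epsilon$, and with the least $j\ge1$ such that $(4p)^{2j}\le\epsilon$. Then $(16p)^{2j}\le16^j\epsilon$, so the error is $O(16^j\epsilon)$. Moreover
$$16^j\le16\,\epsilon^{-2/\log_2(1/(4p))}\le16/\epsilon,$$
which gives both the error bound and the time bound.

For (b), apply Lemma 8 with $256\epsilon$ in place of $\epsilon$. The first two choices of $T'$ allow $P^*=f$, and the third is justified by Lemma 9.

Finally, if $\pm\chi_c\in C$, this pair shows that $\Delta^\epsilon_D(C)\le|\alpha_c(D)|\le|\alpha_c(D_0)|$. □

### 5.3 Applications

Theorem 4 allows strong noise only in the known component. For product noise, the strong component can be found from the data. Estimating a single rate from the noisy power spectrum is the idea of [15]. Lemma 8 then removes the $n$ individual deviations from that rate.

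**Theorem 10** *Let $f$ be $\epsilon$-concentrated on the set $T$ of indices of degree at most $k$. Suppose there is no classification noise, and the attribute noise is an unknown product noise with $\rho_{\max}/\rho_{\min}\le e^{1/(6k)}$. Then with probability at least $1-\delta$ we can learn $f$ to error $O(\epsilon)$ in time*
$$n^{O(k^3\log(1/\epsilon))}\,\rho_{\min}^{-O(k)}\,\mathrm{polylog}(2/\delta).$$
*No bound on $\rho_{\min}$ need be given.*

**Proof** Let $w=1/(6k)$ and assume $\epsilon\le1/256$. For $0<t\le1$ put
$$G_t=\sum_{c\in T}m_c\hat f(c)\chi_c,\qquad m_c=\prod_{i:\,c_i=1}\frac{\rho_i}t .$$
By (1), the coefficient of $G_t$ at $c$ is $t^{-|c|}\mathbf E[y\chi_c(z)]$.

In round $j=0,1,\ldots$, set $t=e^{-jw}$ and compute $\tilde G_t$ with $\|\tilde G_t-G_t\|\le\epsilon$. We allow failure probability $\delta/(4(j+1)^2)$, so the round takes $O(|T|\epsilon^{-2}t^{-2k}\log(|T|(j+2)/\delta))$ examples. Stop as soon as $\|\tilde G_t\|\ge1-2\epsilon$. This happens at the latest when $t\le\rho_{\min}$, since then $\|G_t\|\ge\|f_T\|\ge1-\epsilon$. So the final $t$ exceeds $e^{-w}\rho_{\min}$.

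Let $H$ be $N_{e^{-2w}}\tilde G_t$ clipped to $[-1,1]$. There are two cases.

If $t\ge\rho_{\max}$, then $0\le m_c\le1$, and
$$\|G_t-f_T\|^2\le\sum_{c\in T}(1-m_c^2)\hat f(c)^2\le1-(1-3\epsilon)^2\le6\epsilon .$$
So $\|H-Kf\|\le5\sqrt\epsilon$ for $K=N_{e^{-2w}}$.

If $t<\rho_{\max}$, then the numbers $e^{-2w}\rho_i/t$ lie in $[e^{-3w},1]$. Let $K$ be the operator of the product noise with these correlations. Then $N_{e^{-2w}}G_t=(Kf)_T$, so $\|H-Kf\|\le2\sqrt\epsilon$.

In both cases the eigenvalues of $K$ on $T$ are at least $e^{-3wk}=e^{-1/2}>3/5$. Thus $H$ is a $(25\epsilon,1/5)$-blurred copy of $f$, and Lemmas 8 and 9 complete the proof. □

The window $e^{1/(6k)}$ depends only on $k$. By Theorem 3 it cannot be widened to $e^{26/k}$, wherever it is placed.

Classification noise can be included by appending a uniform bit $z_0$ to each example and multiplying the label by $(-1)^{z_0}$. By (1), this gives examples of $(-1)^{x_0}f(x)$ with attribute noise of rate $\eta$ on $x_0$. So Theorem 10 applies, with $k+1$ in place of $k$, when $1-2\eta$ lies in the same window as the $\rho_i$. The model of [15] is the case in which the window is a single point.

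Tal [21] proved that circuits of size $s$ and constant depth $d$ are $\epsilon$-concentrated on the indices of degree $O(\log s)^{d-1}\log(1/\epsilon)$. Parities of polylogarithmically many attributes, and their complements, lie in $AC^0$ at a larger constant depth. As in [3], we count them in the class when measuring its noisy distance. Theorem 4(b) with $p=1/5$ and Theorem 10 then give the following strengthening of [3, Theorem 9].

**Theorem 11** *Fix a constant depth and a polynomial size bound, and let $1/\epsilon$ and $1/\delta$ be at most $n^{\mathrm{polylog}(n)}$. There is $k=\mathrm{polylog}(n)$ such that these $AC^0$ circuits are learnable to error $\epsilon$ in each of the following settings.*

*(i) The attribute noise is $D=D_0*D_1$, where $D_0$ is known and $D_1$ is any unknown distribution that flips each attribute with probability at most $1/(5k)$. The time is $n^{\mathrm{polylog}(n)}\,\mathrm{poly}(1/\Delta^\epsilon_D,\,1/(1-2\eta_b))$.*

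*(ii) The only noise is unknown product noise with $\rho_{\max}/\rho_{\min}\le e^{1/(6k)}$. The time is $(n/\rho_{\min})^{\mathrm{polylog}(n)}$.*

## Appendix A

We verify that the two convex programs can be solved in the stated time. Both use $H$ only by evaluating it at uniform points that the algorithm generates itself.

**The program of Lemma 7.** Let $Y$ be the Gram matrix of $e$ and the coefficients of $P$, with row 0 corresponding to $e$. It ranges over the convex set $\{Y\succeq0,\ Y_{00}=1,\ \mathrm{tr}\,Y\le2\}$, whose Frobenius diameter is at most 4. With $z_x=(H(x),(2\mu\chi_c(x))_{c\in T})$,
$$\Gamma=\mathbf E_x\sqrt{z_x^{\top}Yz_x}-\mu\,\mathrm{tr}\,Y .$$
Add $\epsilon^2/4$ under the square root. This preserves concavity and raises the objective by at most $\epsilon/2$.

A uniform $x$ now gives an unbiased estimate of the gradient with Frobenius norm at most
$$M=(1+4\mu^2|T|)/\epsilon+\mu\sqrt{|T|+1}.$$
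After $S$ steps of projected stochastic gradient ascent, the average iterate is within $O(M\sqrt{\log(2/\delta)/S})$ of optimal with probability at least $1-\delta$ [16]. Polynomially many steps make this at most $\epsilon/2$. Each projection is an explicit convex program that can be solved to the required precision in polynomial time [10]. The hypothesis is read from row 0 of $Y$.

**The program of Lemma 8.** The variables are the $O(|T'|^4)$ values of $\tilde{\mathbf E}$ on nonconstant monomials. Nonnegativity on squares says that the moment matrix is positive semidefinite. The other two constraints are linear, and their coefficients follow from the orthogonality of the parities.

The feasible region is bounded. Indeed, $\sum_cX_c^2-1=4\mathbf E_x[r(x)]$, so $\tilde{\mathbf E}[(\sum_cX_c^2)^2]\le(1+4\|r\|)^2\le25$. This bounds the diagonal of the moment matrix, and hence every moment, by 25.

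The region also contains a ball of inverse polynomial radius. The point $P^*$ satisfies both linear constraints with slack $\Omega(\epsilon)$. Add independent Gaussians of sufficiently small inverse polynomial variance to its coefficients. The moments of the resulting distribution keep this slack, and its moment matrix has least eigenvalue at least inverse polynomial.

The coefficients of the objective are bounded multiples of Fourier coefficients of $H$, at exclusive-ors of at most three members of $T'$. By Hoeffding's inequality, polynomially many evaluations of $H$ determine the objective to within $\epsilon/4$ on the whole region, with probability at least $1-\delta$. The ellipsoid method [10] then returns a feasible point within $\epsilon/2$ of optimal for the estimated objective. This point is within $\epsilon$ of optimal for the true objective.
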